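\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[total={6.4in,8.6in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Xt}{\widetilde X}
\newcommand{\PP}{\mathbb P}

\title{\bf Records without Treatment Can Lower the Smoothness Needed to Estimate a Linear Treatment Regime: The Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear treatment regime is often obtained by least squares projection of the treatment contrast on $p$ covariates. Gunn, Lu and Song estimate its coefficients from $n$ complete records and many covariate-only records, and their root-$n$ theory needs smoothness $r>p/2$. We determine how far this can be improved when $N\ge n$ incomplete records keep their outcome and lack only the treatment, completely at random. We assume a bounded outcome, $r$-H\"older $Q$-functions, strict overlap, a covariate density bounded above and below on the cube, and a margin condition with exponent $0<\gamma\le\min(r,p)$ at the zeros of the contrast. The propensity score and the density need no smoothness. For a sufficiently large class constant, the minimax risk is
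$$n^{-1/2}+n^{-(r+\gamma)/p}+n^{-r/p}(n/N)^{\gamma/(2r)}+N^{-r/p},$$
up to an arbitrarily small power of $n$. With covariate-only records, however many, it is $n^{-1/2}+n^{-r/p}$ in the same sense. Thus records in which no treatment is ever seen move the root-$n$ threshold from $r=p/2$ to $r=p/2-\gamma$, and no estimator can move it further. Above the new threshold, $n^2$ such records suffice to recover the normal limit of Gunn, Lu and Song.
\end{abstract}

\section{Introduction}

A treatment regime recommends a treatment on the basis of a patient's covariates. The best regime is given by the sign of the contrast between the mean outcomes under the two treatments \citep{murphy}. Since clinicians prefer simple rules, the contrast is often replaced by its least squares linear approximation, with coefficient vector $\beta^*$.

Electronic medical records offer large samples for this purpose, but many records are incomplete. \citet{gunn} were motivated by an intensive care study in which the treatment, the outcome, or both may be unavailable. Building on \citet{chak}, they keep only the covariates of the incomplete records, impute the contrast there by kernel smoothing, and regress the imputed values on the covariates. Their root-$n$ normal limit assumes that the $Q$-functions, the propensity score and the covariate density have $r$ derivatives, and their bandwidth conditions force $r>p/2$. When only the treatment is missing, their method discards the outcome. We call such a record \emph{treatment-free}, meaning that the treatment is unrecorded.

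Two lines of work are close to ours. The first concerns missing exposures. \citet{zhang} give semiparametric estimators, \citet{kennedy} derives the nonparametric efficiency bound, and \citet{sundberg} study policy learning. In Kennedy's theory the chance of observing the treatment is bounded away from zero and one, so the two samples have comparable sizes. The second line concerns low smoothness with complete data. If the propensity score has smoothness $\alpha$, the root-$n$ threshold for average effects is $r+\alpha=p/2$ \citep{robins08,robins09,liu}. With no smoothness on the propensity score, this is again $r=p/2$. \citet{kbrw} show that rates for conditional effects depend on whether smoothness is imposed on the control regression or on the marginal regression $m(x)=E(Y\mid X=x)$. \citet{aronow} and \citet{hou} obtain minimax exponents under rough designs for a variance and for a pointwise effect, respectively. We are not aware of earlier minimax rates with a much larger treatment-free sample.

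We show that such a sample changes the rate, and we find the exponent for all $N\ge n$ under Conditions (C1)--(C3) below. The reason for the gain is that $m$ is a mixture of two smooth functions, with the propensity score as mixing weight. Any roughness in $m$ therefore comes from the propensity score. Away from the zeros of the contrast, the propensity score is locally close to a polynomial plus a polynomial times $m$. The treatment-free records supply $m$, and the complete records need only supply a few coefficients in each neighborhood. This use of $m$ differs from its familiar role in centering the outcome \citep{robinson,nie}. The argument breaks down where the contrast is small, and our lower bound shows that the resulting loss is unavoidable.

Section 2 sets out the model. Section 3 gives the benchmark with covariate-only records. Section 4 constructs the estimator, and Section 5 gives the matching lower bound and its consequences. Section 6 discusses limitations. The proofs are in the Appendix.

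\section{Treatment Decisions with Treatment-Free Records}

Let $X\in\mathcal X=[0,1]^p$ be the covariates, with density $f$. Let $A\in\{0,1\}$ be the treatment and $Y\in[-1,1]$ the outcome. Write
$$\pi(x)=P(A=1\mid X=x),\qquad Q_a(x)=E(Y\mid X=x,A=a),\qquad C=Q_1-Q_0 .$$
Under consistency and no unmeasured confounding, the optimal regime is $I\{C(X)>0\}$. With $\Xt=(1,X')'$ and $\Lambda=E(\Xt\Xt')$, the least squares regime is $I(\Xt'\beta^*>0)$, where
$$\beta^*=\Lambda^{-1}E\{\Xt C(X)\}.$$
We observe a set $\mathcal O$ of $n$ independent copies of $(X,A,Y)$, and an independent set $\mathcal U$ of $N\ge n$ independent copies of $(X,Y)$ from the same law.

For $0<h\le1$ define
$$\mathcal M_h=\Bigl\{x\in\mathcal X:\ 2|C(x)|<h^r+\sup_{z\in\mathcal X,\ \|z-x\|_\infty\le h}|C(z)|\Bigr\}.$$
These are the patients whose contrast is small, either absolutely or relative to that of their neighbors. The sets $\mathcal M_h$ increase with $h$.

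Fix $r>0$, $0<\gamma\le\min(r,p)$ and $L\ge2$, and put $k=\lceil r\rceil$. Let $\mathcal P$ be the class of laws satisfying the following conditions.
\begin{itemize}
\item[(C1)] The functions $f$ and $\pi$ are measurable, $1/L\le f\le L$, and $1/L\le\pi\le1-1/L$.
\item[(C2)] The derivatives of $Q_0$ and $Q_1$ of order at most $k-1$ are bounded by $L$. Those of order $k-1$ are H\"older with exponent $r-k+1$ and constant $L$.
\item[(C3)] $P(X\in\mathcal M_h)\le Lh^\gamma$ for $0<h\le1$.
\end{itemize}

Condition (C3) is a form of the usual margin condition \citep{mammen,qian},
\begin{equation}\label{margin}
P\{|C(X)|\le t\}\le Kt^\kappa\quad(t>0),\qquad 0<\kappa\le 1 .
\end{equation}
Indeed, (C2) gives $\{|C|<h^r\}\subset\mathcal M_h\subset\{|C|\le K'h^{\min(r,1)}\}$. Up to the constants, \eqref{margin} therefore implies (C3) with $\gamma=\kappa\min(r,1)$, and the two are equivalent when $r\le1$. For $r>1$, (C3) also allows contrasts that are flat at the decision boundary. For example, $C(x)\propto(x_1-1/2)^3$ satisfies it with $r=3$ and $\gamma=1$. A cubic contrast of this kind appears in the simulations of \citet{gunn}.

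We study the minimax risk
$$\mathcal R(n,N)=\inf_{\widehat\beta}\sup_{P\in\mathcal P}E\|\widehat\beta-\beta^*\|,$$
where the infimum is over all estimators based on $\mathcal O$ and $\mathcal U$.

\section{Estimation using Covariate-Only Records}

Let $\mathcal R_X(n,N)$ be the corresponding risk when the outcomes in $\mathcal U$ are discarded, as in \citet{gunn}. Here and below, $L_0$ is a constant depending only on $(p,r,\gamma)$.

\begin{proposition}\label{prop}
Let $L\ge L_0$ and $\epsilon>0$. There are $c,K>0$ such that, for all large $n$ and all $N$,
$$c\,(n^{-1/2}+n^{-r/p-\epsilon})\le\mathcal R_X(n,N)\le K(n^{-1/2}+n^{-r/p+\epsilon}).$$
\end{proposition}

This serves only as a benchmark. Its threshold $r=p/2$ is the one suggested by \citet{robins09} as $\alpha\to0$. It shows that the margin condition and unlimited covariate data together leave that threshold in place. The gain in the next section is thus due to the outcomes in $\mathcal U$.

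\section{Semi-Supervised Learning with Treatment-Free Records}

The estimator has two ingredients: (i) an imputation of local moments of the treatment, on cubes that may contain no complete record; and (ii) a construction of weights from these moments, proceeding from fine to coarse scales.

We write $\PP_F$ for the average over a set $F$ of records, and $\mathcal D(h)$ for the partition of $\mathcal X$ into dyadic cubes of side $h$. The letters $K$ and $c$ denote positive constants that do not depend on $n$, $N$ or $P$.

\subsection{Imputation of the Treatment Moments}\label{impute}

The identity $m=Q_0+\pi C$ has the following local consequence.

\begin{lemma}\label{approx}
Let $B\subset\mathcal X$ be a cube of side $H$ that contains a point outside $\mathcal M_\ell$, where $H\le\ell\le1$. There are polynomials $u,v$ of degree at most $k^2$ such that
$$\sup_B|\pi-u-vm|\le K(H/\ell)^r,\qquad \sup_B(|u|+|v|)\le K\ell^{-r}.$$
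\end{lemma}

Take dyadic sides $h\le h_0<1$ and put $q=(h_0/h)^p$. Suppose that each cube of $\mathcal D(h)$ carries a fixed number of bounded functions that vanish outside it. List all these functions as $\psi_i$, with $\psi_i$ carried by $D_i$. We wish to estimate
$$\tau_i=h^{-p}E\{A\psi_i(X)\}.$$
From a fold $\mathcal U'\subset\mathcal U$, form the \emph{signature}
$$\widehat V_i(u,v)=h^{-p}\,\PP_{\mathcal U'}\bigl[\psi_i(X)\{u(X)+v(X)Y\}\bigr].$$
It is a linear functional on pairs of polynomials of degree at most $k^2$, a space of fixed dimension $d$. By Lemma \ref{approx}, a linear relation among nearby signatures should nearly hold among the $\tau_i$ too.

We find relations with small coefficients by repeatedly removing barycentric spanners \citep{awerbuch}. In a dyadic cube $B$ of side at least $h_0$, consider the indices $i$ with $D_i\subset B$. Among their signatures, select a basis of their span with largest absolute determinant in any coordinates on that span, breaking ties by a fixed rule. By Cramer's rule, each of these signatures has coordinates in $[-1,1]$ in this basis. Remove the selected indices and repeat, for $q$ rounds in all.

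At most $dq$ indices are removed. A surviving index has $q$ representations with disjoint supports, and their average satisfies
\begin{equation}\label{rep}
\widehat V_i=\sum_{i':D_{i'}\subset B}\lambda_{ii'}\widehat V_{i'},\qquad
\sum_{i'}|\lambda_{ii'}|\le d,\qquad \max_{i'}|\lambda_{ii'}|\le1/q .
\end{equation}
Run this procedure separately in every such $B$. Let $B_i$ be the smallest cube in which $i$ survives, and take $\lambda_{ii'}$ from that cube. If there is none, put $B_i=\mathcal X$ and $\lambda_{ii'}=0$. For a fold $\mathcal O'\subset\mathcal O$, the imputed moment is
\begin{equation}\label{tauhat}
\widehat\tau_i=h^{-p}\sum_{i'}\lambda_{ii'}\,\PP_{\mathcal O'}\{A\psi_{i'}(X)\}.
\end{equation}

\subsection{Multiscale Weights and the Estimated Regime}

If $N>n^2$, keep only $n^2$ records of $\mathcal U$ and redefine $N$ accordingly. Fix an integer $S\ge1$, and put $J=\lceil\log^2n\rceil$ and $n'=\lfloor n/J^2\rfloor$. For $j=0,\dots,S$, let $h_j$ be the smallest dyadic side with
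$$h_j^p\ge (J/n')(n/N)^{j/S}.$$
Set aside $(S+1)(J+1)+1$ folds of size $n'$ from $\mathcal O$. The remaining $n-o(n)$ records form $\mathcal O_*$. Split $\mathcal U$ into $2S+3$ folds of size $N'=\lfloor N/(2S+3)\rfloor$, and call one of them $\mathcal U_*$.

One fold of $\mathcal O$ gives the pilot estimates $\widehat Q_a$. These are the mean outcomes in arm $a$ over dyadic cubes of side comparable to $n^{-1/(2p)}$, with value zero where there are no such outcomes.

Consider arm $1$ and one coordinate $\chi(X)$ of $\Xt$. The ideal weight is $w^*=\chi/\pi$. For a cube $D$, let $z_D$ be a basis of the polynomials of degree at most $k-1$, orthonormal for the uniform law on $D$ and set to zero outside $D$.

Start from $w_{S+1}=0$. At stage $j=S,S-1,\dots,0$, define for $D\in\mathcal D(h_j)$
$$G_D=h_j^{-p}E(Az_Dz_D'),\qquad g_D=h_j^{-p}E(Aw_{j+1}z_D),\qquad \chi_D=h_j^{-p}E(\chi z_D),$$
where $w_{j+1}$ is held fixed in the expectation. The eigenvalues of $G_D$ lie in $[L^{-2},L]$. By Bessel's inequality, $\|\chi_D-g_D\|\le L(1+\|w_{j+1}\|_\infty)$. The stage uses $J+1$ new folds of $\mathcal O$ and two new folds of $\mathcal U$, as follows.
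\begin{enumerate}
\item Let the $\psi_i$ be the upper triangular entries of $z_Dz_D'$ and the entries of $w_{j+1}z_D$. For $j\ge1$, compute $\lambda_{ii'}$ as in Section \ref{impute}, with $h=h_j$, from the first fold of $\mathcal U$. For $j=0$ put $\lambda_{ii'}=I(i=i')$.
\item Apply \eqref{tauhat} to $J$ folds to obtain symmetric estimates of $G_D$. Project them, in Frobenius norm, on the convex set of symmetric matrices with eigenvalues in $[L^{-2}/2,2L]$. Call the results $\widehat G_D^{(1)},\dots,\widehat G_D^{(J)}$.
\item Estimate $g_D$ by \eqref{tauhat} on the last fold of $\mathcal O$, and $\chi_D$ by its sample version on the second fold of $\mathcal U$. Let $\widehat y_D$ be the projection of $\widehat\chi_D-\widehat g_D$ on the centered ball of radius $1+L(1+\|w_{j+1}\|_\infty)$.
\item Put $w_j=w_{j+1}+\omega_j$, where
\begin{equation}\label{update}
\omega_j=\sum_{D\in\mathcal D(h_j)}z_D'\Bigl\{\frac1{2L}\sum_{s=0}^J\prod_{l=1}^s\Bigl(I-\frac{\widehat G_D^{(l)}}{2L}\Bigr)\Bigr\}\widehat y_D .
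\end{equation}
\end{enumerate}
The series in \eqref{update} inverts $G_D$ with little bias because its factors come from independent folds. A similar expansion underlies higher order influence functions \citep{robins08,liu}.

Collect the final weights $w_0$, one for each coordinate of $\Xt$, in a vector $W_1$. Define $W_0$ in the same way with $1-A$ in place of $A$. The estimator has the augmented weighting form of \citet{rrz}:
\begin{align*}
\widehat\Theta&=\PP_{\mathcal U_*}\bigl[\Xt\{\widehat Q_1(X)-\widehat Q_0(X)\}\bigr]
+\PP_{\mathcal O_*}\bigl[(2A-1)W_A(X)\{Y-\widehat Q_A(X)\}\bigr],\\
\widehat\beta&=\widehat\Lambda^{-1}\widehat\Theta,\qquad \widehat\Lambda=\PP_{\mathcal U_*}(\Xt\Xt').
\end{align*}
We set $\widehat\beta=0$ if the least eigenvalue of $\widehat\Lambda$ is below half the lower bound that (C1) gives for $\Lambda$. The construction uses $r$ and $L$, but not $\gamma$. Define
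$$\Delta_{n,N}=n^{-(r+\gamma)/p}+n^{-r/p}(n/N)^{\gamma/(2r)}+N^{-r/p}.$$

\begin{theorem}\label{upper}
Let $\epsilon>0$, and let $S$ be sufficiently large in terms of $(p,r,\epsilon)$. Then, for all large $n$ and all $N\ge n$,
$$\sup_{P\in\mathcal P}E\|\widehat\beta-\beta^*\|\le K\bigl(n^{-1/2}+n^\epsilon\Delta_{n,N}\bigr).$$
If also $n/N\to0$ and $n^{1/2+\epsilon}\Delta_{n,N}\to0$, then for each fixed $P\in\mathcal P$,
\begin{equation}\label{linear}
n^{1/2}(\widehat\beta-\beta^*)=n^{-1/2}\sum_{i=1}^n
\Bigl\{\frac{A_i}{\pi(X_i)}-\frac{1-A_i}{1-\pi(X_i)}\Bigr\}\Lambda^{-1}\Xt_i\{Y_i-Q_{A_i}(X_i)\}+o_p(1).
\end{equation}
\end{theorem}

The expansion \eqref{linear} is the one stated in Theorem 1 of \citet{gunn}. Here it requires no smoothness of $\pi$ or $f$, and it can hold when $r<p/2$.

\section{Limits of the Improvement}

None of the terms in Theorem \ref{upper} can be improved by a power of $n$.

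\begin{theorem}\label{lower}
Let $L\ge L_0$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$ and all $N\ge n$,
$$\mathcal R(n,N)\ge c\bigl(n^{-1/2}+n^{-\epsilon}\Delta_{n,N}\bigr).$$
This holds even when $X$ is known to be uniform and $Y$ is binary. The bound $c\{n^{-1/2}+n^{-(r+\gamma)/p-\epsilon}\}$ holds even when the whole law of $(X,Y)$ is known.
\end{theorem}

The proofs give the same two risk bounds for the average treatment effect $E\{C(X)\}$, estimated by the first coordinate of $\widehat\Theta$.

For $N=\lceil n^\nu\rceil$ with $\nu\ge1$, Theorems \ref{upper} and \ref{lower} yield
\begin{equation}\label{exponent}
\lim_{n\to\infty}\frac{-\log\mathcal R(n,N)}{\log n}
=\min\Bigl\{\frac12,\ \frac{r+\gamma}p,\ \frac rp+\frac{(\nu-1)\gamma}{2r},\ \frac{\nu r}p\Bigr\}.
\end{equation}
Suppose that $r<p/2$. Every $\nu>1$ then improves on the covariate-only exponent $r/p$. If $r+\gamma<p/2$, no number of treatment-free records gives the root-$n$ rate. If $r+\gamma>p/2$, put
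$$\nu^*=\max\Bigl\{\frac p{2r},\ 1+\frac r\gamma\Bigl(1-\frac{2r}p\Bigr)\Bigr\},$$
which is less than $2$. Then \eqref{linear} is attainable for $\nu>\nu^*$, and the root-$n$ rate is impossible for $\nu<\nu^*$. Table \ref{tab} gives examples.

For $r\ge1$ and $\gamma=1$, unlimited treatment-free records have exactly the effect on the exponent of one more derivative of the $Q$-functions. For $p\le4$ and the margin condition \eqref{margin} with $\kappa=1$, they halve the smoothness threshold, from $p/2$ to $p/4$.

\begin{table}[ht]
\centering
\caption{Minimax exponents from Proposition \ref{prop} and \eqref{exponent}. The last column is the least $\nu$ at which the best treatment-free exponent is reached.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\hline
$p$&$r$&$\gamma$&Covariate-only&Treatment-free&$\nu$\\
\hline
2&3/4&3/4&3/8&1/2&4/3\\
3&1&1&1/3&1/2&3/2\\
5&2&1&2/5&1/2&7/5\\
7&3&1&3/7&1/2&10/7\\
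9&2&1&2/9&1/3&3/2\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Records that lack the treatment still carry information about how treatment was assigned. Under (C1)--(C3) we have determined the value of that information, up to an arbitrarily small power of $n$. The estimator was built to establish this rate, and its many folds make it unsuitable for moderate samples. We do not settle whether the exact root-$n$ rate is attainable when $r+\gamma=p/2$ or $\nu=\nu^*$. Nor do we claim that the variance in \eqref{linear} is the smallest possible once the outcomes in $\mathcal U$ are used.

For $r>1$ and $\gamma\le1$, the least favorable contrasts are flat at the decision boundary. A better exponent may hold in the smaller class of contrasts whose gradient stays away from zero there. The exponent when $\pi$ also has some smoothness is not determined here either. Finally, our lower bounds concern the coefficients $\beta^*$ and the average effect. They are not lower bounds on the regret of a regime.

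\appendix

\section{Proof of Theorem 1.}

We may assume $N\le n^2$. Indeed, if $r\le p/2$, then $\Delta_{n,n^2}\le3n^{-(r+\gamma)/p}\le3\Delta_{n,N}$ for every $N$. If $r>p/2$, decrease $\epsilon$ below $r/p-1/2$, so that $n^\epsilon\Delta_{n,N}=o(n^{-1/2})$ for every $N\ge n$.

Take $S>r/(p\epsilon)$. Constants may depend on $S$. A probability is called negligible if it is $O(n^{-s})$ for every $s$, uniformly over $\mathcal P$. By construction,
$$n'h_0^p\ge J,\qquad Nh_j^p\ge J^3,\qquad h_{j-1}/h_j\le2n^{1/(Sp)}.$$
Put $\zeta_j=\{J/(Nh_j^p)\}^{1/2}\le1/J$.

We treat arm $1$ and one coordinate $\chi$. Exchanging the arms preserves (C1)--(C3), so arm $0$ is identical. Each factor $I-\widehat G_D^{(l)}/(2L)$ in \eqref{update} has operator norm at most $1-1/(4L^3)$. Hence $\|\omega_j\|_\infty\le K(1+\|w_{j+1}\|_\infty)$. As $S$ is fixed, all $w_j$ and $\psi_i$ are bounded by $K$.

\medskip\noindent\emph{Step 1: proof of Lemma \ref{approx}.}
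Take $x\in B\setminus\mathcal M_\ell$ and put $t=|C(x)|$. Then $t\ge\ell^r$, and $|C|\le2t$ on the part of $\mathcal X$ within sup-distance $\ell$ of $x$. That set contains $B$, and it contains a cube of side $\ell/2$ with a vertex at $x$.

Let $\bar C$ and $\bar Q_0$ be the Taylor polynomials of degree $k-1$ at $x$. On the same set, $|\bar C|\le2t+K\ell^r\le Kt$. By equivalence of norms, the coefficients of $y\mapsto\bar C(x+\ell y)$ are at most $Kt$ in absolute value. Thus $\sigma=1-\bar C/C(x)$ satisfies $|\sigma|\le KH/\ell$ on $B$. Set
$$v=C(x)^{-1}(1+\sigma+\dots+\sigma^{k-1}),\qquad u=-v\bar Q_0 .$$
These have degree at most $k^2$, and $|u|+|v|\le K/t\le K\ell^{-r}$ on $B$. Since $v\bar C=1-\sigma^k$,
$$u+vm-\pi=v(Q_0-\bar Q_0)+\pi v(C-\bar C)-\pi\sigma^k .$$
On $B$ this is at most $KH^r/t+K(H/\ell)^k\le K(H/\ell)^r$ in absolute value.

\medskip\noindent\emph{Step 2: bias of the imputed moments.}
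Fix a stage $j\ge1$ and condition on the earlier stages. A cube of side $h_0$ contains at most $Kq$ indices. If $B_i$ is larger than that, then $i$ was removed in a child of $B_i$. Each $D_{i'}$ has $O(\log n)$ ancestors. Therefore
\begin{equation}\label{count}
\#\{i:B_i=B\}\le Kq\ \text{ for every }B,\qquad \sum_i|\lambda_{ii'}|\le K\log n\ \text{ for every }i'.
\end{equation}

Let $V_i$ be the expectation of $\widehat V_i$. Apply Bernstein's inequality to the monomials rescaled to $D_i$. The summands and their variances are at most $Kh_j^{-p}$, so a deviation of size $\zeta_j$ has probability at most $2e^{-cJ}$. There are at most $Kn^2$ indices. Outside an event of negligible probability, equivalence of norms thus gives
\begin{equation}\label{sig}
|(\widehat V_i-V_i)(u,v)|\le K\zeta_j\sup_{D_i}(|u|+|v|)\quad\text{for all }i,u,v.
\end{equation}

Put $e_i=|\tau_i-\sum_{i'}\lambda_{ii'}\tau_{i'}|$, which is always at most $K$. Let $\ell(x)=\sup\{h\in(0,1]:x\notin\mathcal M_h\}$, with $\sup\emptyset=0$. For a side $H$ write $\bar H=\max(H,\zeta_j^{1/r})$. We claim that, under \eqref{sig}, if $B_i$ has side $H$, then
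\begin{equation}\label{ei}
e_i\le K\min\{1,\bar H/\ell(x)\}^r\quad\text{for every }x\in B_i .
\end{equation}
This is trivial if $\ell(x)\le\bar H$, which covers the case $B_i=\mathcal X$. Otherwise take $\bar H<\ell<\ell(x)$, and take $u,v$ from Lemma \ref{approx}. Since $V_{i'}(u,v)=h_j^{-p}E\{\psi_{i'}(u+vm)\}$, every $i'$ with $D_{i'}\subset B_i$ satisfies
$$|\tau_{i'}-\widehat V_{i'}(u,v)|\le K(H^r+\zeta_j)/\ell^r .$$
Combine this with \eqref{rep} and let $\ell\uparrow\ell(x)$ to obtain \eqref{ei}.

By (C3), $P\{\ell(X)<h\}\le Lh^\gamma$ for all $h>0$. Since $\gamma\le r$,
$$E\min\{1,\bar H/\ell(X)\}^r\le\int_0^1\min(1,L\bar H^\gamma/s)\,ds\le K\bar H^\gamma\log(2/\bar H).$$
Average \eqref{ei} over $x\in B_i$, and use \eqref{count}, $qh_j^p=h_0^p$ and $f\ge1/L$. Summing over dyadic $H\in[h_0,1]$ and using $\gamma\le p$, we obtain under \eqref{sig}
\begin{equation}\label{sume}
h_j^p\sum_ie_i\le K\sum_H\Bigl(\frac{h_0}H\Bigr)^p\bar H^\gamma\log\frac2{\bar H}\le K\eta_j,
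\qquad \eta_j=h_0^\gamma\log^2n+\zeta_j^{\gamma/r}\log\frac2{\zeta_j}.
\end{equation}
Note that $\eta_j\to0$. At stage $0$ all $e_i$ vanish, and the second bound in \eqref{count} is trivial.

\medskip\noindent\emph{Step 3: bias and variance of one stage.}
Let $\mathcal F_j$ be generated by the pilot fold, the earlier stages, and the signature fold of stage $j$. Write $\langle g,g'\rangle=\int gg'\pi f$. Let $\Pi_j$ be the orthogonal projection, for this inner product, on the piecewise polynomials of degree at most $k-1$ over $\mathcal D(h_j)$. These spaces increase with $j$. The bounds on $G_D$ show that $\Pi_j$ is bounded in the supremum norm, and
$$\Pi_j(w^*-w_{j+1})=\sum_Dz_D'G_D^{-1}(\chi_D-g_D).$$
Define $\xi_j=\omega_j-E(\omega_j\mid\mathcal F_j)$, and define $b_j$ by
\begin{equation}\label{decomp}
\omega_j=\Pi_j(w^*-w_{j+1})+b_j+\xi_j .
\end{equation}
Both $b_j$ and $\xi_j$ are bounded by $K$.

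Work conditionally on $\mathcal F_j$. By \eqref{rep}, the summands of \eqref{tauhat} are bounded by $K/(qh_j^p)=Kh_0^{-p}$ and have absolute mean at most $K$. Bernstein's inequality and $n'h_0^p\ge J$ give
$$P\{|\widehat\tau_i-E(\widehat\tau_i\mid\mathcal F_j)|>J^{-1/8}\mid\mathcal F_j\}\le2\exp(-cJ^{3/4}),$$
which is negligible. The same holds for the entries of $\widehat\chi_D$.

The products in \eqref{update} decay geometrically, and projections on convex sets are contractions. Hence, on $D$, the value of $\omega_j$ is a $K$-Lipschitz function of the unprojected estimates belonging to $D$, for the maximum norm. It follows that
\begin{equation}\label{xi}
E\xi_j(x)^2\le KJ^{-1/4}\quad\text{for all }x.
\end{equation}

Let $e_D=\sum_{i:D_i=D}e_i$. The true values $G_D$ and $\chi_D-g_D$ lie a fixed distance inside the sets on which we project. If $e_D$ is below a small constant, the projections are therefore inactive except with negligible probability. The unprojected estimates are at most $Kn^2$. So the conditional means $\bar G_D$ of $\widehat G_D^{(l)}$ and $\bar y_D$ of $\widehat y_D$ are within $K(e_D+n^{-2})$ of $G_D$ and $\chi_D-g_D$. For larger $e_D$ the same bound follows from boundedness. By independence of the folds, on $D$,
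$$E(\omega_j\mid\mathcal F_j)=z_D'\,\frac1{2L}\sum_{s=0}^J\Bigl(I-\frac{\bar G_D}{2L}\Bigr)^s\bar y_D=z_D'\bar G_D^{-1}\bar y_D+O(n^{-2}).$$
Thus $\sup_D|b_j|\le K(e_D+n^{-2})$. By \eqref{sume},
\begin{equation}\label{bias}
\|b_0\|_\infty\le Kn^{-2},\qquad E\|b_j\|_1\le K\eta_j\quad(j\ge1).
\end{equation}

Next replace one record in one of the $J+1$ complete folds of the stage. Only the boundedly many indices $i'$ in the cubes of its old and new covariate are involved. Each changes $\widehat\tau_i$ by at most $K|\lambda_{ii'}|/(n'h_j^p)$. By the Lipschitz property and \eqref{count}, $\omega_j$ changes by at most $K(\log n)/n'$ in $L^1$. Replacing a record used for the $\widehat\chi_D$ changes it by at most $K/N'$. For any bounded $\mathcal F_j$-measurable function $R$, the Efron--Stein inequality now gives
\begin{equation}\label{var}
E(\langle\xi_j,R\rangle^2\mid\mathcal F_j)\le K\|R\|_\infty^2\Bigl(\frac{J\log^2n}{n'}+\frac1{N'}\Bigr)\le\frac{KJ^4}n\|R\|_\infty^2 .
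\end{equation}

\medskip\noindent\emph{Step 4: combining the stages.}
By \eqref{decomp}, $w^*-w_j=(I-\Pi_j)(w^*-w_{j+1})-b_j-\xi_j$. Put $\Pi_{-1}=0$. Because the spaces are nested, $(I-\Pi_0)\cdots(I-\Pi_j)=I-\Pi_j$. Hence
\begin{equation}\label{tele}
w^*-w_0=(I-\Pi_S)w^*-\sum_{j=0}^S(I-\Pi_{j-1})(b_j+\xi_j).
\end{equation}
Let $R_j=(I-\Pi_j)(\widehat Q_1-Q_1)$. The pilot lies in the range of $\Pi_0$ for large $n$, so (C2) gives $\|R_j\|_\infty\le Kh_j^r$ for $j\ge0$. Except with negligible probability, every pilot cube contains at least $cn'n^{-1/2}$ treated records. Hoeffding's inequality and (C2) then give $E\|R_{-1}\|_\infty^2\le Kn^{-c}$. By \eqref{tele},
$$T:=\langle w^*-w_0,\widehat Q_1-Q_1\rangle=\langle w^*,R_S\rangle-\sum_{j=0}^S\langle b_j+\xi_j,R_{j-1}\rangle .$$
Equations \eqref{bias} and \eqref{var} yield, uniformly over $\mathcal P$,
$$E|T|\le Kh_S^r+K\sum_{j=1}^Sh_{j-1}^r\eta_j+o(n^{-1/2}).$$
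Up to constants and powers of $\log n$, we have $h_S^r\le N^{-r/p}$, $h_{j-1}^rh_0^\gamma\le n^{-(r+\gamma)/p}$, and
$$h_{j-1}^r\zeta_j^{\gamma/r}\le n^{r/(Sp)}\,h_j^r(Nh_j^p)^{-\gamma/(2r)} .$$
The function $h\mapsto h^r(Nh^p)^{-\gamma/(2r)}$ is a multiple of a power of $h$, so on $[h_S,h_0]$ it is largest at an endpoint. Up to logarithms, the endpoint values are the last two terms of $\Delta_{n,N}$. Since $r/(Sp)<\epsilon$,
\begin{equation}\label{T}
E|T|\le Kn^\epsilon\Delta_{n,N}+o(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $T_a$ be the vector of the remainders $T$ for arm $a$. Let $P$ denote expectation over a new record with all fitted functions held fixed. Since $\Lambda\beta^*=E\{\Xt C(X)\}$,
\begin{align*}
\widehat\Theta-\widehat\Lambda\beta^*
={}&(\PP_{\mathcal U_*}-P)\bigl[\Xt(\widehat Q_1-\widehat Q_0-\Xt'\beta^*)\bigr]\\
&+(\PP_{\mathcal O_*}-P)\bigl[(2A-1)W_A(Y-\widehat Q_A)\bigr]+T_1-T_0 .
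\end{align*}
The two averages have bounded summands, so their mean norms are $O(N^{-1/2})$ and $O(n^{-1/2})$. The eigenvalue check on $\widehat\Lambda$ fails with negligible probability. Together with \eqref{T}, this proves the risk bound.

For fixed $P$, piecewise constants are dense in $L^2$, so $\|(I-\Pi_S)w^*\|_2\to0$. Then \eqref{xi}, \eqref{bias}, \eqref{tele} and the boundedness of $b_j$ give $E\|w_0-w^*\|_2^2\to0$. In the second average we may therefore replace $W_1$, $W_0$ and $\widehat Q_a$ by $\Xt/\pi$, $\Xt/(1-\pi)$ and $Q_a$, at a cost of $o_p(n^{-1/2})$. Extending this centered average from $\mathcal O_*$ to $\mathcal O$ also costs $o_p(n^{-1/2})$. The other terms are $o_p(n^{-1/2})$ under the stated conditions, and $\widehat\Lambda\to\Lambda$ in probability. This proves \eqref{linear}. \qed

\section{Proof of Theorem 2.}

We compare two mixtures of local perturbations, as in \citet{robins09}, and match their moments to a high order. Moment matching goes back to \citet{lepski}. It was used for average effects with discrete covariates by \citet{zeng}, and under rough designs by \citet{aronow}. Here the perturbations must also respect (C3) and be hidden from the treatment-free sample.

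Let $X$ be uniform and $Y\in\{-1,1\}$. Then $\theta=\int C=E(\Xt)'\beta^*$ is a fixed linear function of $\beta^*$, so it suffices to bound the risk for $\theta$. We may assume $\epsilon\le1$.

\medskip\noindent\emph{Step 1: two families of laws.}
Put $\bar x=x-(1/2,\dots,1/2)'$, and define a baseline contrast $\Gamma$ as follows.
\begin{itemize}
\item If $\gamma\le1$, let $d_0=1$, $b=r/\gamma$ and $\Gamma(x)=\operatorname{sign}(\bar x_1)|\bar x_1|^b$.
\item If $\gamma>1$, let $d_0=p$, $b=rp/\gamma$ and $\Gamma(x)=\|\bar x\|^b$.
\end{itemize}
In both cases $b\ge r$ and $d_0/b=\gamma/r$. As a function of $(\bar x_1,\dots,\bar x_{d_0})$, $\Gamma$ is homogeneous of degree $b$ and smooth away from the origin. It therefore has finite H\"older norm of order $r$ on $\mathcal X$.

Let $0<h\le1$ and $h^r\le t\le1$, and put $\rho=t^{1/b}\ge h$. Consider the box $\{\rho/4\le\bar x_i\le\rho/2,\ i\le d_0\}$. On it, $\Gamma\asymp t$, and the derivatives of $\Gamma$ of order $i\le k$ are at most $Kth^{-i}$. Pack into it $n_h\asymp t^{\gamma/r}h^{-p}$ disjoint cells, each a cube of side $h/4$.

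Each cell carries a rescaled copy $\varphi$ of a fixed nonzero smooth bump, with values in $[0,1]$ and support in the interior of the cell. It also carries its own parameters $(U,V)\in[-1,1]^2$. Outside the cells put $\varphi=0$. For a small constant $c_0\le1/12$, let
$$\pi=1/3+c_0U\varphi,\qquad Q_1=s/\pi,$$
and complete the definition in one of two ways:
\begin{align*}
\text{(I)}\qquad&s=c_0\Gamma/3+c_0^2h^rV\varphi,&&Q_0=-s/(1-\pi),&&t=h^r;\\
\text{(II)}\qquad&s=c_0\pi\Gamma+c_0^2h^rV\varphi,&&Q_0=0,&&h^r\le t\le1 .
\end{align*}
In family (I) we have $m=0$, so the law of $(X,Y)$ is fixed. In family (II) we have $m=s$, which varies with $(U,V)$ by at most $Kt$.

We check that these laws belong to $\mathcal P$. We have $\pi\in[1/4,5/12]$, and $|Q_a|\le1/2$ for small $c_0$. The difference between $Q_a$ and its value at $U=V=0$ is supported inside the cells. Its derivatives of order $i\le k$ are at most $Kh^{r-i}$; in family (I) this uses $t=h^r$. Thus (C1) and (C2) hold for large $L$.

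For (C3), let $c_1=3c_0/2$ in (I) and $c_1=c_0$ in (II). If $c_0$ is small, then everywhere
\begin{equation}\label{ratio}
0.9\,c_1|\Gamma|\le|C|\le1.1\,c_1|\Gamma| .
\end{equation}
Let $0<H\le1$, and suppose that $\|(\bar x_1,\dots,\bar x_{d_0})\|\ge K_1H^{\gamma/d_0}$, which is at least $K_1H$. For large $K_1$ we have $|\Gamma|\le1.1|\Gamma(x)|$ within sup-distance $H$ of $x$, and $H^r\le c_1|\Gamma(x)|/2$. Since $0.5+1.21<1.8$, \eqref{ratio} shows that $x\notin\mathcal M_H$. Hence $P(X\in\mathcal M_H)\le(2K_1)^{d_0}H^\gamma$. All these constants depend only on $(p,r,\gamma)$.

\medskip\noindent\emph{Step 2: the parametric term.}
In family (I), take $U=V=0$ and multiply $s$ by $1+\vartheta x_1$, with $\vartheta\in\{0,n^{-1/2}/10\}$. Both laws satisfy \eqref{ratio} and belong to $\mathcal P$ for large $L_0$. They have the same $(X,Y)$ marginal, and the Kullback--Leibler divergence between the complete samples is bounded. Since $\int x_1\Gamma>0$, the two values of $\theta$ differ by at least $cn^{-1/2}$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$.

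If $r\ge p/2$, then $\Delta_{n,N}\le3n^{-1/2}$ and the proof is finished. Assume from now on that $r<p/2$. Then $n_h\ge ch^{\gamma-p}\to\infty$ as $h\to0$.

\medskip\noindent\emph{Step 3: priors and separation.}
Fix an integer $M\ge4/\epsilon$. Let $P_M$ be the Legendre polynomial of degree $M$, so that $|P_M|\le1$ on $[-1,1]$. Define laws $\mu_\pm$ for $(U,V)$ as follows. With probability $1/2$, $U=V=0$. Otherwise $U$ is uniform on $[-1,1]$, and $V\in\{-1,1\}$ has conditional mean $\pm P_M(U)$.

The marginal of $U$ is the same under $\mu_+$ and $\mu_-$. Since $P_M$ is orthogonal to polynomials of lower degree, the two laws also have the same moments of total degree at most $M$. The two priors draw the cell parameters independently, from $\mu_+$ and from $\mu_-$ respectively.

The part of $C$ that involves $V$ is $c_0^2h^rV\varphi F(\pi)$, where $F(\pi)=1/\pi+1/(1-\pi)$ in (I) and $F(\pi)=1/\pi$ in (II). By Rodrigues' formula and integration by parts,
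$$\int_{-1}^1P_M(u)F(\tfrac13+c_0u\varphi)\,du
=\frac{(c_0\varphi)^M}{2^MM!}\int_{-1}^1(1-u^2)^MF^{(M)}(\tfrac13+c_0u\varphi)\,du .$$
On $[1/4,5/12]$ we have $\pi<1-\pi$, so $(-1)^MF^{(M)}$ is bounded below by a positive constant in both families. The two prior means of $\theta$ therefore differ by at least
\begin{equation}\label{sep}
c\,n_hh^{r+p}\asymp t^{\gamma/r}h^r .
\end{equation}
The contribution of one cell to $\theta$ varies by at most $Kh^{r+p}$. The prior standard deviations are thus at most $Kn_h^{1/2}h^{r+p}$, which is of smaller order than \eqref{sep}.

\medskip\noindent\emph{Step 4: distance between the mixtures.}
Given $X=x$, the probability of $(A,Y)=(1,y)$ is $(\pi+ys)/2$. That of $(0,y)$ is $(1-\pi-ys)/2$ in (I), and $(1-\pi)/2$ in (II). These probabilities are affine in $(U,V)$, and so are those of $Y$ alone. All are bounded away from zero.

Condition on all $n+N$ covariates and fix a cell. Relative to $U=V=0$, the likelihood ratio of the responses in this cell is
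$$\prod_i(1+Ua_i+Va_i').$$
Here $a_i$ and $a_i'$ depend only on record $i$, and have conditional mean zero under the baseline law. Moreover $|a_i|+|a_i'|\le\sigma_i$, where we may take:
\begin{itemize}
\item $\sigma_i=K\,I(X_i\in\text{cell})$ for a complete record;
\item $\sigma_i=0$ for a treatment-free record in family (I);
\item $\sigma_i=Kt\,I(X_i\in\text{cell})$ for a treatment-free record in family (II).
\end{itemize}

Let $\mathcal L_\pm$ be the integrals of this likelihood ratio against $\mu_\pm$. The atom at zero gives $\mathcal L_\pm\ge1/2$. The squared Hellinger distance for the cell is therefore at most $E_0(\mathcal L_+-\mathcal L_-)^2$, where $E_0$ is the conditional baseline expectation.

Expand the product over subsets $\mathcal I$ of the records. Terms with different $\mathcal I$ are orthogonal under $E_0$. Terms with $|\mathcal I|\le M$ cancel in $\mathcal L_+-\mathcal L_-$, because the moments agree. Hence
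$$E_0(\mathcal L_+-\mathcal L_-)^2\le4\sum_{|\mathcal I|>M}\ \prod_{i\in\mathcal I}\sigma_i^2 .$$
The expectation of the right side over the covariates is at most $4\sum_{l>M}\Sigma^l/l!$, where $\Sigma=\sum_iE\sigma_i^2$. We have $\Sigma\le Knh^p$ in (I), and $\Sigma\le K(n+Nt^2)h^p$ in (II).

The covariates have the same law under both mixtures. Given the covariates, the cells are independent, and squared Hellinger distance is subadditive over products. Suppose that
\begin{equation}\label{small}
\Sigma\le Kn^{-\epsilon},\qquad h^{-p}\le n^3 .
\end{equation}
Then the squared Hellinger distance between the two mixtures of the full data is at most $Kn^{3-\epsilon(M+1)}$, which tends to zero. So the sum of the error probabilities of any test between them is at least $1-o(1)$.

Consider the test that compares an estimator of $\theta$ with the midpoint of the two prior means. By Step 3 and Chebyshev's inequality, $\theta$ is within a quarter of the distance between these means from its own prior mean, with probability tending to one. Under one of the priors, the estimator must then err by a quarter of that distance with probability at least $1/2-o(1)$. Thus the minimax risk is at least $c\,t^{\gamma/r}h^r$.

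\medskip\noindent\emph{Step 5: choice of scales.}
First use family (I) with $h^p=n^{-1-\epsilon}$. Condition \eqref{small} holds for every $N$, and also when the law of $(X,Y)$ is known. Since $r+\gamma<p$, the bound is
$$c\,h^{r+\gamma}\ge c\,n^{-\epsilon}n^{-(r+\gamma)/p}.$$
If $N>n^2$, then $\Delta_{n,N}\le3n^{-(r+\gamma)/p}$ and we are done. Let $N\le n^2$.

Next use family (II) with $t=1$ and $h^p=n^{-\epsilon}/N$. Condition \eqref{small} holds, and the bound is at least $c\,n^{-\epsilon}N^{-r/p}$.

Finally, put $t=(n/N)^{1/2}$. If $t<n^{-r/p}$, the second term of $\Delta_{n,N}$ is smaller than the first. Otherwise use family (II) with this $t$ and $h^p=n^{-1-\epsilon}$, so that $t\ge h^r$. Since $Nt^2=n$, condition \eqref{small} holds, and the bound is at least $c\,n^{-\epsilon}n^{-r/p}(n/N)^{\gamma/(2r)}$. Together with Step 2, these bounds prove the theorem. \qed

\section{Proof of Proposition 1.}

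For the upper bound, split $\mathcal O$ into two halves and erase the treatments in the larger half. Then apply Theorem \ref{upper}, noting that $\Delta_{n,N}\le3n^{-r/p}$ whenever $N\ge n$.

For the lower bound, the parametric term follows from Step 2 of Appendix B, and this suffices if $r\ge p/2$. Otherwise use family (II) with $t=1$ and $h^p=n^{-1-\epsilon}$, where we may take $\epsilon\le1$. Covariate-only records have the same law throughout the family, so they have $\sigma_i=0$. Thus \eqref{small} holds for every $N$, and the risk is at least $ch^r\ge cn^{-r/p-\epsilon}$. \qed

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch}
Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 97--114.

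\bibitem[Chakrabortty and Cai(2018)]{chak}
Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Annals of Statistics}, 46, 1541--1572.

\bibitem[Gunn et al.(2022)]{gunn}
Gunn, K., Lu, W. and Song, R. (2022). Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. arXiv:2203.02318.

\bibitem[Hou and Li(2026)]{hou}
Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

\bibitem[Kennedy(2020)]{kennedy}
Kennedy, E. H. (2020). Efficient nonparametric causal inference with missing exposure information. \emph{International Journal of Biostatistics}, 16. arXiv:1802.08952.

\bibitem[Kennedy et al.(2024)]{kbrw}
Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, 52, 793--816.

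\bibitem[Lepski et al.(1999)]{lepski}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

\bibitem[Liu et al.(2017)]{liu}
Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\bibitem[Mammen and Tsybakov(1999)]{mammen}
Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics}, 27, 1808--1829.

\bibitem[Murphy(2003)]{murphy}
Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65, 331--355.

\bibitem[Nie and Wager(2021)]{nie}
Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108, 299--319.

\bibitem[Qian and Murphy(2011)]{qian}
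Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics}, 39, 1180--1210.

\bibitem[Robins et al.(2008)]{robins08}
Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.

\bibitem[Robins et al.(1994)]{rrz}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Robins et al.(2009)]{robins09}
Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

\bibitem[Robinson(1988)]{robinson}
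Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56, 931--954.

\bibitem[Sundberg et al.(2026)]{sundberg}
Sundberg, J., Ghani, R., Ben-Michael, E. and Kennedy, E. (2026). Learning who to treat when treatment is missing. arXiv:2607.14346.

\bibitem[Zeng et al.(2024)]{zeng}
Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\bibitem[Zhang et al.(2016)]{zhang}
Zhang, Z., Liu, W., Zhang, B., Tang, L. and Zhang, J. (2016). Causal inference with missing exposure information: methods and applications to an obstetric study. \emph{Statistical Methods in Medical Research}, 25, 2053--2066.

\end{thebibliography}

\end{document}
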